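# Limits of Experimental Evaluation with Ordinal Decisions: How Many Arms Are Needed without Unconfoundedness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized experiments are increasingly used to learn whether algorithmic recommendations improve human decisions. Imai et al. (2023) showed that, for a binary decision, two arms identify the sign of the effect in each principal stratum without assuming that the decision is unconfounded. We determine how far this result extends to $k+1\ge3$ ordered decisions and $m$ arms. We assume randomization, exclusion, monotonicity and positivity, and we work at a fixed covariate value or without covariates.

If the decisions are in fact unconfounded, an analyst who does not assume so can sign the effect in at most $m-1$ of the $k$ preventable strata. In at least $k+1-m$ strata, the identified set is all of $[-1,1]$. This count is sharp. More generally, if decision probabilities vary across strata by a factor of at most $\Gamma$, the number $N$ of strata with a signed effect satisfies $N(N+1-m)\le120\,m\Gamma$. A matching construction shows that the least $\Gamma$ at which $2\le m\le k$ arms can sign all $k$ effects is of order $k(k+1-m)/m$. We also bound from below the length of the identified intervals for counterfactual outcome rates, allowing arbitrary covariates, when $k$ is large and no preventable stratum is too rare.

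## 1 Introduction

Many decisions made with the help of an algorithm are a matter of degree. A judge sets an amount of bail, and a physician chooses a dose. A useful recommendation should move such a decision toward the mildest option that prevents a bad outcome. That option is never observed, which makes the recommendation hard to evaluate even when its provision is randomized.

Imai et al. (2023) formulate this problem through principal stratification (Frangakis and Rubin, 2002). For a binary decision, their Theorem 1 identifies the sign of every average principal causal effect from randomization, exclusion and monotonicity. For an ordinal decision, they also assume that the decision is unconfounded. As they note, this may fail because judges see information that researchers do not. It is natural to ask whether the assumption can be removed, perhaps by adding arms that display different recommendations or use different judges.

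Later work has not, to our knowledge, answered this question. Ben-Michael et al. (2024) avoid unconfoundedness of the decision but take the decision to be binary. Koch and Imai (2025) allow many decisions under unconfoundedness. Imai et al. (2026, Remark B.3) note that the experimental design suffices for multi-valued decisions under a restricted class of utilities. The instrumental variable literature provides identified sets for a given observed distribution (e.g., Manski and Pepper, 2000; Chesher, 2010; Song et al., 2024). Our question is how informative those sets can be, over all distributions that an $m$-arm experiment could produce.

The answer depends on how much the judge knows. Suppose first that the judge has no information about the stratum beyond the covariates that we hold fixed. Then signing the effects in all $k$ preventable strata takes $k+1$ arms, as many as assigning the decision itself at random. This resembles the order condition for discrete instruments (Newey and Powell, 2003), which is the closest earlier idea. That condition, however, concerns point identification in an additive model. No such condition holds in general here, because a sufficiently informed judge allows two arms to sign all $k$ effects.

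Our main result connects these two extremes. Let $\Gamma$ be the largest factor by which the probability of a decision varies across strata. Under the three assumptions above and positivity, the least $\Gamma$ at which $2\le m\le k$ arms can sign all $k$ effects lies between

$$\frac{k(k+1-m)}{120\,m}\qquad\text{and}\qquad\frac{9\,k(k+1-m)}{m}.$$

Thus a bounded amount of information saves only a bounded number of arms. Halving the number of arms requires $\Gamma$ of order $k$, and a two-arm experiment requires $\Gamma$ of order $k^2$.

## 2 The Pretrial Experiment

Our running example is the experiment of Imai et al. (2023) in Dane County, Wisconsin. The judge received the Public Safety Assessment (PSA) in 948 cases and did not receive it in 943. The decision has three levels: a signature bond, a small cash bond and a large cash bond. The outcomes are failure to appear (FTA), new criminal activity (NCA) and new violent criminal activity (NVCA).

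Some arrestees would avoid the bad outcome under every decision, and others under none. Between them lie two preventable strata. A small cash bond is needed in the first, and a large one in the second. The overall effect of the PSA on the outcome combines its effects in these two strata. We ask when an experiment can sign them separately.

## 3 The Limits of Evaluation

In this section, we first describe when a sign is identified. We then bound the number of identified signs and construct experiments that match the bounds.

### 3.1 The Setup

Let $Z\in\{1,\dots,m\}$ be the arm, where $m\ge2$ and every arm has positive probability. Let $D(z)\in\{0,\dots,k\}$ be the decision under arm $z$, where $k\ge2$ and larger values are harsher. We observe $Z$, $D=D(Z)$ and a binary outcome $Y$, with $Y=1$ undesirable. Until Section 3.6, either no covariates are used or all probabilities are conditional on one covariate value.

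Under exclusion and monotonicity, the potential outcome $Y(d)$ does not depend on the arm and is nonincreasing in $d$. The principal stratum $R$ is the least $d$ with $Y(d)=0$, and $R=k+1$ if there is none. The three basic assumptions of Imai et al. (2023) then take the following form.

**Assumption 1 (Randomization, Exclusion and Monotonicity).** $Z$ is independent of $(R,D(1),\dots,D(m))$, and $Y=\mathbf 1\{D<R\}$.

We also require that the true law has no empty cells. This holds in their bivariate probit model when the cutpoints are distinct and the errors are not perfectly correlated.

**Assumption 2 (Positivity).** $\Pr\{D(z)=d,R=r\}>0$ for all $z$, $d$ and $r$.

We measure the judge's information by the *selection ratio*

$$\Gamma=\max_{z,d,r,r'}\frac{\Pr\{D(z)=d\mid R=r\}}{\Pr\{D(z)=d\mid R=r'\}}.$$

Unconfoundedness is the case $\Gamma=1$. The ratio is similar to the sensitivity parameter of Rosenbaum (2002), but here it describes the true law and is not imposed by the analyst. A law is *compatible* if it satisfies Assumption 1 and produces the true distribution of $(Z,D,Y)$.

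### 3.2 Causal Quantities of Interest

The strata $1,\dots,k$ are preventable. A *band* is a nonempty set $B=\{l,\dots,h\}$ of consecutive preventable strata, other than all of $\{1,\dots,k\}$. For two arms $z$ and $z'$, define

$$\mathsf{APCEp}_{z,z'}(B)=\Pr\{D(z)\ge R\mid R\in B\}-\Pr\{D(z')\ge R\mid R\in B\}.$$

For $B=\{r\}$, this is the effect $\mathsf{APCEp}(r)$ of Imai et al. (2023). We allow wider bands so that the lower bounds also cover analysts who pool neighboring strata.

We call $B$ *signed* if, for some pair of arms, this effect is positive under every compatible law with $\Pr(R\in B)>0$. The pair may depend on $B$.

### 3.3 Nonparametric Identification

Let $F(d)=\Pr(R\le d)$, and define the observable quantities

$$L_z(d)=\Pr(D\le d,Y=0\mid Z=z),\qquad U_z(d)=1-\Pr(D\ge d,Y=1\mid Z=z).$$

Put $L=\max_zL_z$ and $U=\min_zU_z$. The inequalities $L\le F\le U$ are the familiar monotone response bounds (Manski, 1997; Manski and Pepper, 2000). For $B=\{l,\dots,h\}$, let

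$$\kappa(B)=L(h)-U(l-1).$$

**Proposition 1 (Signed or Unrestricted).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\kappa(B)>0$, then $B$ is signed.*

*(b) If $\kappa(B)<0$, then every conditional distribution of $(R,D(1),\dots,D(m))$ given $R\in B$ arises under some compatible law. In particular, the identified set of $\mathsf{APCEp}_{z,z'}(B)$ is $[-1,1]$ for all $z\ne z'$.*

See Appendix S2 for the proof. We call $B$ *detected* if $\kappa(B)\ge0$. Every signed band is detected, so it suffices to bound the number of detected bands.

### 3.4 Unconfounded Decisions

We begin with the case in which unconfoundedness is true but the analyst does not assume it.

**Theorem 1 (Lower Bound for Unconfounded Decisions).** *Suppose that Assumptions 1 and 2 hold and $\Gamma=1$. The number of pairwise disjoint detected bands is at most the dimension of the affine hull of the distributions of $D(1),\dots,D(m)$. In particular, it is at most $m-1$.*

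The proof appears in Appendix S3. Under these conditions, a two-arm experiment signs at most one preventable stratum, regardless of the sample size or the strength of the recommendation. This is enough for a binary decision, which has only one such stratum, but not for a decision with three levels.

### 3.5 Confounded Decisions

An informed judge may tailor the decision to the stratum, so that one arm probes several strata at once. The next theorem limits this gain.

**Theorem 2 (Lower Bound for Confounded Decisions).** *Under Assumptions 1 and 2, the number $N$ of pairwise disjoint detected bands satisfies*

$$N<m+36\,\Gamma\qquad\text{and}\qquad N(N+1-m)\le120\,m\Gamma.$$

Appendix S4 contains the proof. Its main step views each detected band as an edge between the two arms that detect it. After we discard $O(\Gamma)$ bands and redirect certain ends to one extra vertex, the graph has no cycle. Neither bound depends on $k$ or on the distribution of the strata.

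**Theorem 3 (Attainability).** *Let $2\le m\le k+1$. Some law satisfying Assumptions 1 and 2 has all of $\{1\},\dots,\{k\}$ signed and*

$$\Gamma\le1+4\Big\lceil\frac{k}{m-1}\Big\rceil(k+1-m).$$

*Consequently, let $\Gamma^*(k,m)$ be the infimum of $\Gamma$ over laws that satisfy Assumptions 1 and 2 and have all $k$ preventable strata signed. For $2\le m\le k$,*

$$\frac{k(k+1-m)}{120\,m}\ \le\ \Gamma^*(k,m)\ \le\ \frac{9\,k(k+1-m)}{m}.$$

The construction is in Appendix S5. For $m=k+1$ it has $\Gamma=1$, so the bound $m-1$ in Theorem 1 cannot be lowered. The construction specifies how the judge behaves in each arm, and an experimenter may be unable to induce that behavior. The lower bounds apply even to one who can.

### 3.6 Covariates

Theorems 1 and 2 hold at each value of the covariates $X$. The counts do not carry over to effects averaged over $X$, because different covariate values can reveal different strata. For example, if two arms almost always choose $r-1$ and $r$ when $X=r$, they can sign all $k$ averaged effects. The theorems nevertheless imply a limit that holds for any covariates.

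**Corollary 1 (Length of the Identified Intervals).** *Suppose that $Z$ is independent of $X$. Suppose also that, given almost every value of $X$, Assumptions 1 and 2 hold, the selection ratio is at most $\Gamma$, and each preventable stratum has probability at least $p/k$. Let $M=m$ if $\Gamma=1$, and $M=m+11\sqrt{m\Gamma}$ otherwise. If $k+1\ge2M$, then the identified intervals for $\Pr\{Y(d)=1\}$, $d=0,\dots,k$, have average length at least $p/(6M)$.*

We prove this in Appendix S6.

## 4 Empirical Analysis

The Dane County experiment has $k=m=2$. Table 1 reports plug-in estimates of $\kappa$, computed from the counts in Table 1 of Imai et al. (2023). All six are negative. At these values, the pooled data place no restriction on the effect in either preventable stratum.

| Outcome | $\hat\kappa(\{1\})$ | $\hat\kappa(\{2\})$ |
|---|---|---|
| FTA | −0.091 | −0.228 |
| NCA | −0.095 | −0.213 |
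| NVCA | −0.098 | −0.035 |

*Table 1: Point Estimates of $\kappa$ without Covariate Adjustment. For example, the first entry is $577/943+282/948-1$.*

We can also ask whether a different recommendation could have signed both effects. The constants in Theorem 2 are too large to be useful when $k=2$, but this case has an exact answer.

**Proposition 2 (Three Decisions and Two Arms).** *Let $k=m=2$, and fix positive stratum probabilities $e_0,\dots,e_3$ and a number $\bar\Gamma\ge1$. Some law with these probabilities satisfies Assumptions 1 and 2, has $\Gamma\le\bar\Gamma$, and has both preventable strata signed if and only if*

$$\bar\Gamma^2>\frac{(e_0+e_1)(e_2+e_3)}{e_1e_2}.$$

The proof is in Appendix S7. For FTA, the model-based estimates of Imai et al. (2023) are $(0.67,0.06,0.07,0.20)$. Taking these as an illustration, the threshold for $\bar\Gamma$ is about 6.85. A two-arm analysis without covariates could then sign both effects only if some decision were nearly seven times as likely in one stratum as in another.

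## 5 Concluding Remarks

Sign identification from two arms is special to binary decisions unless the judge has information about the strata that the analysis does not condition on. We have found the exact number of arms needed when there is no such information. We have also found the trade-off between arms and information up to a constant factor.

Our results concern an analyst who uses only Assumption 1. The laws constructed for Proposition 1(b) may make the band rare, so a known lower bound on its size, or an imposed bound on $\Gamma$, can narrow the identified set. The number of arms needed under such restrictions, and the exact constant in Theorem 3, remain open.

---

# Supplementary Appendix: Proofs

## S1 Lemmas

The first lemma is a standard sharpness statement for threshold-crossing models (cf. Chesher, 2010).

**Lemma S1.** *Take any $m$ distributions of $(D,Y)$, with associated functions $L_z$ and $U_z$. Let $G$ be a distribution function on $\{0,\dots,k+1\}$. Some law satisfying Assumption 1 produces these distributions and has $R\sim G$ if and only if $L_z(d)\le G(d)\le U_z(d)$ for all $z$ and all $d\le k$.*

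*Proof.* Under Assumption 1,

$$L_z(d)=\Pr\{R\le D(z)\le d\},\qquad U_z(d)=1-\Pr\{d\le D(z)<R\},\tag{S1}$$

which gives necessity.

Conversely, set $L_z(-1)=0$ and $U_z(k+1)=1$, and note that $L_z(k)=U_z(0)$. Let $V$ be uniform on $(0,1]$ and independent of $Z$, and put $R=\min\{r:G(r)\ge V\}$. Set $D(z)=d$ when $V$ lies in $(L_z(d-1),L_z(d)]$ or in $(U_z(d),U_z(d+1)]$. On the first interval $R\le d$, and on the second $R>d$. Their lengths are the required probabilities of $(D,Y)=(d,0)$ and $(d,1)$. $\square$

Under Assumption 2, (S1) gives $L(d)<F(d)<U(d)$ for $d=0,\dots,k$.

For a band $B=\{l_B,\dots,h_B\}$, write

$$a_B=F(l_B-1),\qquad b_B=F(h_B),\qquad e_B=b_B-a_B.$$

Fix an arm $z_B$ attaining $L(h_B)$ and an arm $z_B'$ attaining $U(l_B-1)$. We call them the *harsh* and *lenient* arms of $B$. Define

$$u_B=\Pr\{R\le D(z_B)\le h_B\mid R\in B\},\qquad v_B=\Pr\{l_B-1\le D(z_B')<R\mid R\in B\}.$$

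Splitting (S1) according to whether $R\in B$ gives

$$\begin{aligned}\kappa(B)=e_B(u_B+v_B-1)&-\Pr\{R<l_B,\ D(z_B)\notin[R,h_B]\}\\&-\Pr\{R>h_B,\ D(z_B')\notin[l_B-1,R-1]\}.\end{aligned}\tag{S2}$$

For a set $S$ of decisions, let $Q_z(S)=\sum_{d\in S}\min_r\Pr\{D(z)=d\mid R=r\}$. For every $r$,

$$Q_z(S)\le\Pr\{D(z)\in S\mid R=r\}\le\Gamma Q_z(S).\tag{S3}$$

Finally, put

$$q_z=\Pr(Y=0\mid Z=z),\qquad\gamma_B^+=\Gamma Q_{z_B}(\{d>h_B\}),\qquad\gamma_B^-=\Gamma Q_{z_B'}(\{d<l_B-1\}).$$

The *reflection* $(R,D,Y)\mapsto(k+1-R,\,k-D,\,1-Y)$ preserves the assumptions, $\Gamma$ and $\kappa$. It reverses the order of bands and sends $(a_B,b_B)$ to $(1-b_B,1-a_B)$. It exchanges harsh with lenient, $u_B$ with $v_B$, and $\gamma_B^+$ with $\gamma_B^-$.

**Lemma S2.** *Under Assumptions 1 and 2, every detected band $B$ satisfies*

$$e_Bv_B>b_B\gamma_B^+/\Gamma+\Pr\{R>h_B,\ D(z_B')\notin[l_B-1,R-1]\},\tag{S4}$$

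$$e_Bu_B>(1-a_B)\gamma_B^-/\Gamma+\Pr\{R<l_B,\ D(z_B)\notin[R,h_B]\},\tag{S5}$$

$$q_{z_B}>a_B,\qquad q_{z_B'}<b_B,\qquad q_{z_B}>q_{z_B'}.\tag{S6}$$

*Proof.* The sum of $e_B(1-u_B)$ and the first probability in (S2) equals

$$\Pr\{R\le h_B,\ D(z_B)>h_B\}+\Pr\{R\le h_B,\ D(z_B)<R\}.$$

The first term is at least $b_B\gamma_B^+/\Gamma$ by (S3), and the second is positive. Since $\kappa(B)\ge0$, this gives (S4). Reflection gives (S5).

Next,

$$q_{z_B'}\le U(l_B-1)\le L(h_B)\le q_{z_B}.$$

The first inequality is strict if $l_B>1$, and the last is strict if $h_B<k$. At least one of these holds for every band. Together with $a_B<U(l_B-1)$ and $L(h_B)<b_B$, this proves (S6). $\square$

We write $A<B$ when $h_A<l_B$.

**Lemma S3.** *Under Assumptions 1 and 2, let $A<B$ be detected bands.*

*(a) The lenient arm of $A$ is not the harsh arm of $B$.*

*(b) If they have the same lenient arm, then $v_A\le\gamma_B^-$ and $e_Av_A>(1-\gamma_B^-)(a_B-b_A)$.*

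*(c) If they have the same harsh arm, then $u_B\le\gamma_A^+$ and $e_Bu_B>(1-\gamma_A^+)(a_B-b_A)$.*

*Proof.* Part (a) follows from $q_{z_A'}<b_A\le a_B<q_{z_B}$.

For (b), let $w$ be the common arm. The event defining $v_A$ implies $D(w)\le h_A-1<l_B-1$, so $v_A\le\gamma_B^-$ by (S3). For $h_A<r<l_B$,

$$\Pr\{D(w)\ge r\mid R=r\}\ge\Pr\{D(w)\ge l_B-1\mid R=r\}\ge1-\gamma_B^-.$$

These strata have total probability $a_B-b_A$, so (S4) for $A$ gives the second claim. Part (c) is the reflection of (b). $\square$

## S2 Proof of Proposition 1

(a) Identity (S2) holds under any compatible law with $e_B>0$. Hence $\kappa(B)>0$ implies $u_B+v_B>1$. The effect for the pair $(z_B,z_B')$ is at least $u_B-(1-v_B)>0$.

(b) Choose $g$ with $L(h_B)<g<U(l_B-1)$. Define $G(k+1)=1$ and, for $d\le k$,

$$G(d)=\begin{cases}\min\{F(d),g\},&d<l_B-1,\\ g,&l_B-1\le d\le h_B,\\ \max\{F(d),g\},&d>h_B.\end{cases}$$

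This distribution function puts no mass on $B$. Since $L$ and $U$ are nondecreasing and $L<F<U$, we have $L<G<U$ on $\{0,\dots,k\}$.

Let $P'$ be any law of $(R,D(1),\dots,D(m))$ with $R\in B$ almost surely. Let $P_z'$ be the distribution of $(D,Y)$ that it produces in arm $z$, and let $P_z$ be the true one. Every cell of $P_z$ is positive. For small $\epsilon>0$, therefore, $(P_z-\epsilon P_z')/(1-\epsilon)$ is a probability distribution for each $z$, and its bounds still enclose $G$.

Lemma S1 gives a law $P''$ that produces these distributions with $R\sim G$. The mixture $(1-\epsilon)P''+\epsilon P'$ is compatible, and its conditional law given $R\in B$ is $P'$. $\square$

## S3 Proof of Theorem 1

Let $T=F(D)$, and let $\mathbb E_z$ denote expectation in arm $z$. Since $\Gamma=1$, we have $\Pr(Y=0\mid D,Z)=T$. Since $F$ is strictly increasing,

$$\kappa(B)=\mathbb E_{z_B}[T\mathbf 1\{T\le b_B\}]-\mathbb E_{z_B'}[T+(1-T)\mathbf 1\{T<a_B\}].\tag{S7}$$

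Take a family of disjoint detected bands, and give each an arbitrary sign $\sigma_B\in\{-1,1\}$. List the bands in increasing order and divide them into maximal runs of equal sign. To a run, associate the interval $[\alpha,\beta]$ from the smallest $a_B$ to the largest $b_B$ in it. Positivity gives $0<\alpha<\beta<1$.

Define a continuous function $\phi:[0,1]\to[0,1]$ as follows. It rises linearly from 0 to 1 on the interval of each positive run and falls linearly from 1 to 0 on that of each negative run. It is constant on each remaining interval. This is possible because the runs alternate in sign.

Fix a band $B$ whose run has interval $[\alpha,\beta]$. Put $\psi=\alpha+(\beta-\alpha)\phi$ if $\sigma_B=1$, and $\psi=\beta-(\beta-\alpha)\phi$ otherwise. In both cases $\psi(t)=t$ on $[\alpha,\beta]$, and $\alpha\le\psi\le\beta$ everywhere. Hence

$$t\mathbf 1\{t\le b_B\}\le\psi(t)\le t+(1-t)\mathbf 1\{t<a_B\}.$$

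The left inequality is strict for $t>b_B$, and the right is strict for $t<a_B$. Because $h_B<k$ or $l_B>1$, at least one of the events $T>b_B$ and $T<a_B$ has positive probability in every arm. By (S7),

$$\mathbb E_{z_B}\psi(T)-\mathbb E_{z_B'}\psi(T)>\kappa(B)\ge0.$$

Thus the single function $\phi$ satisfies

$$\sigma_B\{\mathbb E_{z_B}\phi(T)-\mathbb E_{z_B'}\phi(T)\}>0\quad\text{for every }B\text{ in the family}.\tag{S8}$$

Let $p_z$ be the probability vector of $D(z)$. Suppose that $\sum_B\lambda_B(p_{z_B}-p_{z_B'})=0$ with $\lambda\ne0$, and choose signs with $\sigma_B\lambda_B\ge0$. By (S8), the inner product of this sum with $(\phi(F(d)))_{d=0}^k$ is positive, a contradiction. The vectors $p_{z_B}-p_{z_B'}$ are therefore linearly independent, which proves the theorem. $\square$

## S4 Proof of Theorem 2

Fix a family of $N$ disjoint detected bands.

### S4.1 The Bound $N<m+36\Gamma$

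Let $\eta=1/(18\Gamma)$. Call $B$ *small* if

$$\sqrt{b_B}-\sqrt{a_B}\le\eta\qquad\text{and}\qquad\sqrt{1-a_B}-\sqrt{1-b_B}\le\eta.$$

Each of these differences sums to at most one over the family. Hence fewer than $2/\eta=36\Gamma$ bands are not small. A small band satisfies

$$e_B\le2\eta\sqrt{b_B},\qquad e_B\le\eta(2\sqrt{a_B}+\eta),\qquad\Gamma e_B\le1/9.\tag{S9}$$

Form a multigraph on $\{1,\dots,m\}\cup\{*\}$ with one edge for each small band $B$. Its *harsh end* is $z_B$ if $\gamma_B^+\le1/3$, and $*$ otherwise. Its *lenient end* is $z_B'$ if $\gamma_B^-\le1/3$, and $*$ otherwise. By (S5) and (S9),

$$a_B\le2/3\quad\Longrightarrow\quad\gamma_B^-<3\Gamma e_Bu_B\le1/3,\tag{S10}$$

in which case the lenient end is an arm. By reflection, the harsh end is an arm if $b_B\ge1/3$. So every edge has an end other than $*$. Since $z_B\ne z_B'$ by (S6), there are no loops.

We show that there are no cycles, including cycles of length two. The graph then has at most $m$ edges, which proves the bound.

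Suppose that a cycle exists. Either its lowest band has $a\le1/2$ or its highest band has $b\ge1/2$. By reflection, we may assume that its lowest band $A$ has $a_A\le1/2$. The lenient end of $A$ is then an arm $w$. Let $C>A$ be the other edge of the cycle at $w$. By Lemma S3(a), $w$ is the lenient end of $C$, so $\gamma_C^-\le1/3$. Lemma S3(b) gives

$$v_A\le\gamma_C^-,\qquad a_C-b_A\le\tfrac32\gamma_C^-e_A\le e_A/2.$$

It follows that $a_C\le\frac32b_A$ and $a_C\le\frac12+3\eta\le\frac23$.

Every band $B<C$ in the cycle either equals $A$ or has $e_B\le a_C-b_A$. In both cases, using (S10) for $C$,

$$e_Bv_B\le\tfrac32\gamma_C^-e_A<\tfrac92\Gamma e_Ae_Cu_C.\tag{S11}$$

Walk around the cycle from $A$ to $C$ in the direction that avoids $w$. At some step we pass from an edge $B<C$ to an edge $B'$ with $B'=C$ or $B'>C$. Let $w'\ne w$ be the vertex crossed at this step.

*Case 1: $w'$ is the lenient end of $B$.* Since $a_B\le2/3$, the vertex $w'$ is an arm. By Lemma S3(a), it is also the lenient end of $B'$, so $\gamma_{B'}^-\le1/3$. The lenient end of $C$ is $w$, and hence $B'>C$. Lemma S3(b) gives

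$$e_Bv_B>\tfrac23(a_{B'}-b_B)\ge\tfrac23e_C.$$

But (S9) and (S11) give $e_Bv_B<e_C/2$, a contradiction.

*Case 2: $w'$ is the harsh end of $B$.* Put $\bar e=\eta(2\sqrt{a_C}+\eta)$, so that $\bar e\ge\max(e_C,\eta^2)$. Using $a_C\le\frac32b_A$ and $e_A\le\min(2\eta\sqrt{b_A},\,b_A)$, we obtain

$$e_A\bar e\le(4\sqrt{3/2}+1)\eta^2b_A\le6\eta^2b_A.$$

By (S4), (S11) and $b_B\ge b_A$,

$$\gamma_B^+<\frac{\Gamma e_Bv_B}{b_A}<27\Gamma^2\eta^2\,\frac{u_Ce_C}{\bar e}=\frac{u_Ce_C}{12\,\bar e}\le\frac{u_C}{12}.\tag{S12}$$

In particular, $w'$ is an arm.

Suppose that $w'$ is the lenient end of $B'$. As in Case 1, $B'>C$, so every decision is greater than $h_B$ or less than $l_{B'}-1$. Then (S3) gives $1\le\gamma_B^++\gamma_{B'}^-\le\frac1{12}+\frac13$, which is false.

Hence $w'$ is the harsh end of $B'$. Lemma S3(c) and (S12) give $u_{B'}\le\gamma_B^+<u_C$, so $B'\ne C$. Therefore $W=a_{B'}-b_B$ is at least $e_C$, and Lemma S3(c) yields

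$$e_{B'}\gamma_B^+>\tfrac{11}{12}W.$$

On the other hand, $a_{B'}\le a_C+W$, so (S9) gives $e_{B'}\le\bar e+2\eta\sqrt W$. Also, $e_C/\bar e\le\sqrt{e_C/\bar e}\le\sqrt W/\eta$. By (S12),

$$e_{B'}\gamma_B^+\le\frac1{12}\Big(e_C+2\eta\sqrt W\,\frac{e_C}{\bar e}\Big)\le\frac W4.$$

This contradiction rules out the cycle.

### S4.2 A Bound for Large $\Gamma$

We next show that, for every $\tau\in\{\frac12,1,2,4,\dots\}$,

$$N\le1+m(12\tau-4)+2\Gamma/\tau.\tag{S13}$$

Give each band the weight $\omega_B=2\Gamma e_B$. At most $2\Gamma/\tau$ bands have weight above $\tau$.

Call $B$ *low* if $b_B\le1/2$ and *high* if $a_B\ge1/2$. At most one band is neither. Assign each low band to its lenient arm and each high band to its harsh arm. By (S6), no arm receives both kinds. By reflection, it suffices to show that an arm $w$ receives at most $12\tau-4$ low bands of weight at most $\tau$.

For a low band, (S5) gives $\omega_B>\gamma_B^-$. For low bands $A<B$ assigned to $w$, put

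$$g_{AB}=\Gamma Q_w(\{l_A-1,\dots,h_B-1\}).$$

Restrict the probability in (S4) for $A$ to the event $R\in B$. By (S3), this gives $e_Av_A>e_B(1-g_{AB})$. We have both $v_A\le g_{AB}$ and $v_A\le\gamma_B^-<\omega_B$. Substituting each in turn,

$$g_{AB}>\frac{e_B}{e_A+e_B},\qquad g_{AB}>1-\omega_A.\tag{S14}$$

If three bands $A<B<C$ assigned to $w$ all had weight at most $1/2$, we would have

$$\omega_C>\gamma_C^-\ge g_{AB}>1-\omega_A\ge1/2.$$

So there are at most two such bands.

Now let $t\in\{1,2,4,\dots\}$, and suppose that $n\ge1$ bands assigned to $w$ have weights in $(t/2,t]$. Let $C$ be the highest. From the others, form $\lfloor(n-1)/2\rfloor$ disjoint consecutive pairs. Each pair has $g_{AB}>1/3$ by (S14). The corresponding sets of decisions are disjoint and lie below $l_C-1$. Hence

$$t\ge\omega_C>\gamma_C^-\ge\tfrac13\lfloor(n-1)/2\rfloor,$$

which implies $n\le6t$. Summing over $t\le\tau$ gives at most $2+6(2\tau-1)=12\tau-4$ bands. This proves (S13).

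### S4.3 Combining the Bounds

If $N\le3m$, Section S4.1 gives $N+1-m\le37\Gamma$. Hence $N(N+1-m)\le111m\Gamma$.

If $3m<N<6m$, take $\tau=1/2$ in (S13). Then $4\Gamma\ge N-2m-1\ge(N-1)/3\ge N/6$. Since $N+1-m\le5m$, we obtain $N(N+1-m)\le120m\Gamma$.

If $N\ge6m$, put $K=N+3m\ge9m$ and choose $\tau$ with $K/3\le12m\tau\le2K/3$. By (S13), $2\Gamma/\tau\ge K-12m\tau$. Therefore

$$24m\Gamma\ge12m\tau(K-12m\tau)\ge2K^2/9,$$

and $N(N+1-m)\le K^2\le108m\Gamma$. $\square$

## S5 Proof of Theorem 3

Let $n=\lceil k/(m-1)\rceil$, $s=k+1-m$ and $\Gamma_0=1+4ns$. Divide $\{1,\dots,k\}$ into consecutive nonempty blocks $S_1,\dots,S_{m-1}$ of size at most $n$. Add $S_0=\{0\}$ and $S_m=\{k+1\}$. Put $s_j=|S_j|-1$, so that $\sum_js_j=s$.

In arm $j\in\{1,\dots,m\}$, the intended decision for stratum $r$ is

$$t_j(r)=\begin{cases}\min S_{j-1},&r<\min S_{j-1},\\ r,&r\in S_{j-1},\\ r-1,&r\in S_j,\\ \max S_j-1,&r>\max S_j.\end{cases}$$

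The range of $t_j$ has $s_{j-1}+s_j+1$ elements. We add noise as in randomized response (Warner, 1965). Given $R=r$, the judge chooses each element of the range other than $t_j(r)$ with probability $1/\Gamma_0$, and chooses $t_j(r)$ otherwise. The probability of an unintended decision is $\epsilon_j=(s_{j-1}+s_j)/\Gamma_0$. Since $\Gamma_0\ge1+s$, every decision in the range has probability between $1/\Gamma_0$ and 1 in every stratum.

Let $r\in S_j$ with $1\le j\le m-1$. If $R\le r$, then $R\le t_{j+1}(R)\le r$. If $R\ge r$, then $r-1\le t_j(R)<R$. By (S1),

$$\kappa(\{r\})\ge L_{j+1}(r)-U_j(r-1)\ge\Pr(R=r)-\epsilon_j-\epsilon_{j+1}.$$

Moreover,

$$\sum_{j=1}^{m-1}|S_j|(\epsilon_j+\epsilon_{j+1})\le2n\sum_{j=1}^m\epsilon_j=\frac{4ns}{\Gamma_0}<1.$$

We can therefore choose positive probabilities for all $k+2$ strata so that every $\kappa(\{r\})$ is positive.

Finally, with a small probability, replace the decision by an independent uniform draw from $\{0,\dots,k\}$. This ensures Assumption 2, keeps every $\kappa(\{r\})$ positive, and leaves the selection ratio at most $\Gamma_0$. By Proposition 1(a), all $k$ preventable strata are signed.

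For $2\le m\le k$, we have $n\le(k+m-2)/(m-1)\le2k/m$ and $ks/m\ge1$. Hence $\Gamma_0\le9ks/m$. The lower bound on $\Gamma^*(k,m)$ follows from Proposition 1(b) and Theorem 2 with $N=k$. $\square$

## S6 Proof of Corollary 1

Condition on $X$. Any family of disjoint detected bands has at most $M-1$ members. For $\Gamma=1$ this is Theorem 1. Otherwise, Theorem 2 gives $(N+1-m)^2\le120m\Gamma$ whenever $N\ge m$, and $\sqrt{120}<11$.

Let $n=\lfloor(k+1)/(2M)\rfloor$, so that $1\le n<k$. The $k+1-n$ bands of size $n$ split into $n$ families of disjoint bands. Hence at least $k+1-nM$ of them are undetected. Each undetected band satisfies

$$\{F(h_B)-L(h_B)\}+\{U(l_B-1)-F(l_B-1)\}=e_B-\kappa(B)\ge np/k.$$

Different bands of size $n$ have different upper endpoints and different lower endpoints. Summing over them, and writing $y=nM/(k+1)\in[1/4,1/2]$, we obtain

$$\frac1{k+1}\sum_{d=0}^k\{U(d)-L(d)\}\ge\frac{p\,y(1-y)}{M}\ge\frac{p}{6M}.$$

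By Lemma S1, both $G=L$ and $G=U$ are attainable at each value of $X$, and the construction there is measurable in $X$. The identified interval for $\Pr\{Y(d)=1\}=1-\Pr(R\le d)$ therefore has length $\mathbb E\{U(d)-L(d)\}$. Taking expectations over $X$ completes the proof. $\square$

## S7 Proof of Proposition 2

Write $f=e_0+e_1$, and use subscripts 1 and 2 for the two bands. If both are signed, both are detected. Since there are only two arms, (S6) shows that the bands have the same harsh arm and the same lenient arm. By (S4), (S5) and Lemma S3,

$$e_1v_1>fu_2/\Gamma,\qquad e_2u_2>(1-f)v_1/\Gamma.$$

Multiplying gives $\Gamma^2e_1e_2>f(1-f)$, which proves necessity.

Conversely, suppose that $\bar\Gamma^2e_1e_2>f(1-f)$. We can then choose $u,v\in(0,1/2]$ with

$$e_1v>fu/\bar\Gamma,\qquad e_2u>(1-f)v/\bar\Gamma.$$

In one arm, let the judge choose $D=2$ with probability $u$ if $R=2$ and with probability $u/\bar\Gamma$ otherwise. In the other, let the judge choose $D=0$ with probability $v$ if $R=1$ and with probability $v/\bar\Gamma$ otherwise. All remaining decisions equal 1.

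Since $u,v\le1/2$, each decision probability varies across strata by a factor of at most $\bar\Gamma$. By (S1),

$$\kappa(\{1\})\ge e_1v-fu/\bar\Gamma>0,\qquad\kappa(\{2\})\ge e_2u-(1-f)v/\bar\Gamma>0.$$

Adding a small amount of uniform noise, as in Appendix S5, ensures Assumption 2 and preserves these properties. Proposition 1(a) shows that both strata are signed. $\square$
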